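\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{{\rm U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}

\begin{document}

\title{Hidden convexity of definite quadratic systems on affine manifolds:\\ necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $q=(q_0,\ldots,q_m)$ be a system of quadratic functions on $\R^n$. Assume that some nonnegative combination is strictly convex and that at least three of the functions are linearly independent modulo constants. For each $1\le c\le n-1$, we determine exactly when $q(M)+\R^{m+1}_+$ is convex for every affine manifold $M$ of codimension $c$. The answer is a dimension condition attached to the extreme rays of the dual of the cone of convex Lagrange multipliers. This cone need not be polyhedral, and $m$ is arbitrary. When $c=1$ and the functions have a common critical point, a different criterion applies, which we also find. It follows that, for $n\ge3$, such a system has hidden convexity on all affine manifolds only if all its functions are convex. If the Hessians have no common generalized eigenvector, hidden convexity on all hyperplanes holds exactly when the semidefinite relaxation gives the convex hull of the feasible set for every right-hand side.
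\end{abstract}

\section{Introduction}

When a nonconvex quadratic program can be solved through its Lagrangian dual, the usual explanation is hidden convexity. Given quadratic functions $q=(q_0,\ldots,q_m)$ on $\R^n$ and an affine manifold $M\subset\R^n$, put
$$
\U_M:=\{(q_0(x),\ldots,q_m(x)):x\in M\}+\R^{m+1}_+ .
$$
If $\U_M$ is convex, then separation and Slater's condition yield the S-lemma and strong duality on $M$ (see \cite{PT}).

For $m=1$, the set $\U_M$ is convex for all data and every $M$. This theorem goes back to Tuy and Tuan \cite{TT}; see \cite{FO}, and \cite[Section~4]{HHNTT} for a proof by reduction to lines. For $m\ge2$, convexity may fail. Jeyakumar and Li \cite{JL} obtained it for trust-region systems with linear inequalities under a dimension condition. Huy, Hung, Nghi, Tuan and Tuyen \cite{HHNTT} asked which assumptions ensure hidden convexity. For convex constraints, one of them strictly convex, they showed that it suffices to have a nonzero vector in a certain recession cone. Tuan and Huy \cite{TH} later characterized the case of three homogeneous forms. In general, recognizing quadratic maps with convex image is NP-hard, as shown by Ramana and Goldman \cite{RG}.

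These results for $m\ge 2$ concern $M=\R^n$. The theorem for two functions gives more, since its conclusion survives when linear equations are added to the problem. We therefore consider the following question:

\medskip
``{\it For which quadratic systems is $\U_M$ convex for every affine manifold $M$ of a given codimension $c\ge1$}?''
\medskip

Three earlier works are close to this question. Ramana and Goldman \cite{RG} also studied quadratic maps under which every line has a convex image. Blekherman, Dey and Sun \cite{BDS} introduced hidden hyperplane convexity of quadratic forms, gave sufficient conditions for it, and used it to describe convex hulls by aggregations. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK1,WK2} studied when the semidefinite relaxation gives the convex hull of a quadratic program. They used the cone of convex Lagrange multipliers, its polar, and subspaces of rounding directions, and we use these objects as well.

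We answer the question for {\it definite} systems, that is, systems with a strictly convex nonnegative combination. This class contains the systems of \cite[Theorem~3.1]{HHNTT}. Call the number of linearly independent $q_i$, modulo constants, the {\it rank} of the system. A definite system of rank at most two has a convex image on every $M$ with $\dim M\ge2$, by Polyak's theorem \cite[Theorem~2.2]{Polyak}. For definite systems of rank at least three, our contributions are the following.

$\bullet$ A dimension condition is necessary and sufficient for hidden convexity on all affine manifolds of codimension $c$, provided that $c\ge2$ or that the functions have no common critical point (Theorem~\ref{main}). For trust-region systems, it is a condition on the recession cone of \cite{HHNTT}.

$\bullet$ The remaining case, homogeneous forms on affine hyperplanes, has a different necessary and sufficient condition (Theorem~\ref{hom}).

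$\bullet$ For $n\ge3$, only convex systems have hidden convexity on all affine manifolds (Corollary~\ref{all}). This is a converse to the theorem of Tuy and Tuan.

$\bullet$ If the Hessians have no common generalized eigenvector, hidden convexity on all hyperplanes is equivalent to convex hull exactness of the semidefinite relaxation for all right-hand sides (Corollary~\ref{irr}).

Two points require new arguments. First, the method of \cite{JL,HHNTT} moves along a recession direction, but under our condition $M$ need not contain one. We handle this borderline case by showing that an obstruction can come only from an isolated extreme ray (Lemma~\ref{cross}). Second, a nonconvex Lagrangian may become convex on $M$. We show that this is incompatible with hidden convexity on all $M$ of codimension $c$, except in rank at most two or for homogeneous forms on hyperplanes (Proposition~\ref{rigid}).

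Section~2 sets up the notation. Section~3 contains the main theorem and examples. Section~4 treats homogeneous forms on hyperplanes. Section~5 gives applications to convex hulls and duality.

\section{Notation and preliminaries}

Write $q_i(x)=x^TA_ix+b_i^Tx+\beta_i$ with $A_i$ symmetric, and set
$$
K:=\R^{m+1}_+,\qquad A(\gamma):=\sum_{i=0}^m\gamma_iA_i,\qquad Q(u,v):=(u^TA_iv)_{i=0}^m,\qquad Q(v):=Q(v,v).
$$
Let $\V:=\spn\{1,q_0,\ldots,q_m\}$, so that the rank of $q$ is $\dim\V-1$. We write $q'(x)$ for the Jacobian and $[q\le y]:=\{x:q(x)\le y\}$. The following identities will be used repeatedly:
\begin{gather}
q(x+v)=q(x)+q'(x)v+Q(v),\qquad q'(x+u)v=q'(x)v+2Q(u,v),\label{taylor}\\
tq(x)+(1-t)q(z)=q(tx+(1-t)z)+t(1-t)Q(x-z).\label{jensen}
\end{gather}

{\it Throughout the paper the system is definite}: $A(\bar\gamma)\succ0$ for some $\bar\gamma\ge0$. After a small perturbation, $\bar\gamma>0$. After an affine change of variables and the addition of a constant vector to $q$, we may and do assume that
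\begin{equation}\label{norm}
\bar\gamma^Tq(x)=\|x\|^2 .
\end{equation}
In particular, each set $[q\le y]$ is compact.

For an affine manifold $M$ with direction space $M_0$, let
$$
D_M:=K+\cone Q(M_0),\qquad D:=D_{\R^n},
$$
where $\cone$ is the convex conic hull. The base $\{d\in D_M:\bar\gamma^Td=1\}$ is the convex hull of a compact set, so $D_M$ is closed and pointed. The dual cone of $D$ is $\{\gamma\ge0:A(\gamma)\succeq0\}$, the cone of convex Lagrange multipliers.

\begin{lemma}\label{basic}
The sets $q(M)+D_M$ and $q(M)+D$ are closed and convex. The set $\U_M$ is convex if and only if $\U_M=q(M)+D_M$.
\end{lemma}

\begin{proof}
Closedness follows from \eqref{norm} and convexity from \eqref{jensen}. Suppose that $\U_M$ is convex. For $x\in M$ and $v\in M_0$, we have $q(x)+Q(v)=\frac12(q(x+v)+q(x-v))\in \U_M$. Thus $\U_M+Q(v)\subset \U_M$, and so $\U_M+D_M\subset\U_M$.
\end{proof}

The projection of the standard semidefinite relaxation of $[q\le y]$ is the compact convex set
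$$
Z_y:=\{x\in\R^n:y-q(x)\in D\}.
$$
We call $y-q(x)$ the {\it slack} of $x$. Identity \eqref{jensen} has the following consequence.
\begin{description}
\item[${\rm (F)}$] If $Z\subset Z_y$ is convex and $x\in\ri Z$, then every face of $D$ containing the slack of $x$ contains the slacks of all points of $Z$.
\end{description}

Let $\E$ be the set of vectors $a\notin K$ that generate extreme rays of $D$ and satisfy $\bar\gamma^Ta=1$. Then $D=K+\cone\E$, and $\E$ is empty exactly when all $q_i$ are convex. For $a\in\E$ and $x\in\R^n$, define
\begin{align*}
E(a)&:=\{v\in\R^n:Q(v)\in\R_+a\},\\
L(x,a)&:=\{v\in E(a):q'(x)v\in\R a\},\\
R(x,a)&:=\{v\in E(a):q'(x)v\in\R a-D\}.
\end{align*}
By extremality and the parallelogram law, $E(a)$ is a nonzero subspace, and $Q(u,v)=\langle u,v\rangle a$ on it. Clearly $E(a)\cap E(a')=\{0\}$ for $a\ne a'$. The convex cone $R(x,a)$ contains the subspace $L(x,a)$. From \eqref{taylor} and \eqref{norm} we obtain
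\begin{gather}
v\in L(x,a)\iff Q(v)=\|v\|^2a\ \text{ and }\ q'(x)v=2\langle x,v\rangle a,\label{closed}\\
q(z)=q(x)+(\|z\|^2-\|x\|^2)a,\quad L(z,a)=L(x,a)\qquad\text{for } z\in x+L(x,a).\label{move}
\end{gather}
We shall use the ball and the sphere
$$
B(x,a):=\{z\in x+L(x,a):\|z\|\le\|x\|\},\qquad \Sigma(x,a):=\{z\in x+L(x,a):\|z\|=\|x\|\}.
$$
By \eqref{move}, $q$ is constant on $\Sigma(x,a)$.

\begin{lemma}\label{iso}
Let $a$ be an isolated point of $\E$. Then the image $\bar D$ of $D$ in $\R^{m+1}/\R a$ is closed and pointed, and
$$
Q(v,z)=\langle v,z\rangle a\qquad\text{for all } v\in E(a),\ z\in\R^n .
$$
In particular, $L(x,a)$ and $R(x,a)$ do not depend on $x$; we denote them by $L(a)$ and $R(a)$. The spaces $E(a)$ of distinct isolated points are orthogonal.
\end{lemma}

\begin{proof}
Let $P$ be the closure of the set of all other extreme points of the base of $D$. Since $a$ is isolated and $K$ is closed, $a\notin P$. By extremality, $a\notin\conv P$. Hence the closed pointed cone $\cone P$ meets $\R a$ only at zero, and its image $\bar D$ is closed and pointed.

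For $v\in E(a)$, the class of $Q(v+tz)$ is that of $2tQ(v,z)+t^2Q(z)$. Divide by $|t|$ and let $t\to0^\pm$. The classes of $\pm Q(v,z)$ then lie in $\bar D$, so $Q(v,z)\in\R a$. Applying $\bar\gamma$ gives the formula, and the remaining assertions follow from it.
\end{proof}

The next lemma is a form of the rounding argument of \cite{WK1,WK2}.

\begin{lemma}\label{hull}
\begin{description}
\item[$(a)$] Let $a\in\E$ and $y=q(x)+a$. If $x$ is a convex combination, with positive weights, of points $x+v_j\in[q\le y]$, then $v_j\in L(x,a)\setminus\{0\}$ for all $j$.
\item[$(b)$] We have $Z_y=\conv[q\le y]$ for all $y$ if and only if $L(x,a)\ne\{0\}$ for all $x\in\R^n$ and $a\in\E$.
\end{description}
\end{lemma}

\begin{proof}
$(a)$ Write $q'(x)v_j+Q(v_j)+\kappa_j=a$ with $\kappa_j\in K$. Averaging with the weights $\lambda_j$ gives $a=\sum_j\lambda_j(Q(v_j)+\kappa_j)$. By extremality, $v_j\in E(a)$ and $\kappa_j=0$. Hence $v_j\in L(x,a)$ and $v_j\ne0$.

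$(b)$ Necessity follows from $(a)$. Conversely, let $x\in Z_y\setminus[q\le y]$. Its slack belongs to $ta+D$ for some $t>0$ and $a\in\E$. By \eqref{move}, $x\pm v\in Z_y$ for all small $v\in L(x,a)$. Thus every extreme point of $Z_y$ lies in $[q\le y]$.
\end{proof}

\section{Main results}

\begin{theorem}\label{main}
Let $q$ be a definite system and let $1\le c\le n-1$. Consider the conditions
\begin{description}
\item[${\rm (R_1)}$] $\dim L(x,a)\ge c$ for all $x\in\R^n$ and all $a\in\E$;
\item[${\rm (R_2)}$] $\dim R(a)\ge c+1$ for every isolated point $a$ of $\E$.
\end{description}
Then the following assertions are true.
\begin{description}
\item[$(a)$] If ${\rm (R_1)}$ and ${\rm (R_2)}$ hold, then $\U_M=q(M)+D$ for every affine manifold $M$ of codimension at most $c$. In particular, $\U_M$ is convex.
\item[$(b)$] Suppose that $q$ has rank at least three and, if $c=1$, that the $q_i$ have no common critical point. If $\U_M$ is convex for every affine manifold $M$ of codimension $c$, then ${\rm (R_1)}$ and ${\rm (R_2)}$ hold.
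\end{description}
\end{theorem}

The proof of $(a)$ rests on the following lemma. It restricts the ways in which $M$ can pass through a ball $B(x,a)$ without meeting the level set of $q$ through $x$.

\begin{lemma}\label{cross}
Assume ${\rm (R_1)}$. Let $M$ have codimension $c$ and be disjoint from $N:=\{x:q(x)=y\}$. For $a\in\E$, put
$$
N_a:=\{x\in N:B(x,a)\cap M\ne\emptyset\}.
$$
If $N_a\neq\emptyset$, then:
\begin{description}
\item[$(i)$] for $x\in N_a$, we have $L(x,a)\oplus M_0=\R^n$, and the common point of $M$ and $x+L(x,a)$ has norm less than $\|x\|$;
\item[$(ii)$] $N_a$ is open and closed in the compact set $N$;
\item[$(iii)$] $a$ is an isolated point of $\E$.
\end{description}
\end{lemma}

\begin{proof}
$(i)$ The affine set $M\cap(x+L(x,a))$ meets $B(x,a)$ and misses $\Sigma(x,a)\subset N$. It is therefore a single point, of norm less than $\|x\|$. Together with $\dim L(x,a)\ge c$, this proves $(i)$.

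$(ii)$ Closedness follows from \eqref{closed}. We prove the following statement, which contains openness:
\begin{equation}\label{persist}
x_k\in N,\quad a_k\in\E,\quad x_k\to x\in N_a,\quad a_k\to a\quad\Longrightarrow\quad x_k\in N_{a_k}\ \text{for large }k.
\end{equation}
Choose $c$-dimensional subspaces $L_k\subset L(x_k,a_k)$. By \eqref{closed}, every cluster point of $(L_k)$ in the Grassmannian is contained in $L(x,a)$, which has dimension $c$. Hence $L_k\to L(x,a)$. By $(i)$, for large $k$ the manifold $x_k+L_k$ meets $M$ at a point of norm less than $\|x_k\|$. This proves \eqref{persist}.

$(iii)$ By \eqref{move}, $\Sigma(x,a)\subset N_a$ whenever $x\in N_a$. We claim that every $a'\in\E$ close enough to $a$ satisfies
\begin{equation}\label{near}
x\in N_{a'}\quad\text{and}\quad\Sigma(x,a')\subset N_a\qquad\text{for all }x\in N_a .
\end{equation}
The first property follows from \eqref{persist} and the compactness of $N_a$. If the second failed, there would be $a_k\to a$, $x_k\in N_a$ and $z_k\in\Sigma(x_k,a_k)\setminus N_a$. Along a subsequence, $x_k\to x\in N_a$ and $z_k\to z\in\Sigma(x,a)\subset N_a$. Since $z_k\in N$, this contradicts $(ii)$.

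Suppose that $a$ is not isolated, and take $a'\ne a$ satisfying \eqref{near}. Let $\pi$ be a nonconstant affine function vanishing on $M$. By $(i)$, for every $x\in N_a$ the function $\pi$ takes both signs on $\Sigma(x,a)$ and on $\Sigma(x,a')$. Since $E(a)\cap E(a')=\{0\}$, we can write
$$
\pi=\varphi-\psi,
$$
where the affine function $\varphi$ is constant along $E(a)$ and the affine function $\psi$ is constant along $E(a')$.

Let $x$ maximize $\varphi$ on $N_a$, and choose $z\in\Sigma(x,a)$ with $\pi(z)<0$. Then $\psi(z)>\varphi(z)=\varphi(x)$, so $\max_{N_a}\psi>\max_{N_a}\varphi$. Now let $x'$ maximize $\psi$ on $N_a$, and choose $z'\in\Sigma(x',a')$ with $\pi(z')>0$. Then $\varphi(z')>\psi(z')=\psi(x')$, which gives the opposite inequality. Hence $a$ is isolated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}$(a)$]
A manifold of codimension less than $c$ is a union of manifolds of codimension $c$, so we may assume that $M$ has codimension $c$. Call $y$ {\it missing} if $y\in(q(M)+D)\setminus \U_M$, and suppose that missing vectors exist. For such a vector, let $F_y$ be the smallest face of $D$ containing the slacks of all points of $Z_y\cap M$. By (F), one of these slacks lies in $\ri F_y$. Choose a missing $y$ for which $F:=F_y$ has the least dimension. Clearly $F\ne\{0\}$.

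\medskip
\noindent{\it Step 1: for each $d\in F\setminus\{0\}$, there is $t>0$ with $y-td\in \U_M$.}

Suppose not. By Lemma~\ref{basic} and \eqref{norm}, there is a largest $t\ge0$ with $y^*:=y-td\in q(M)+D$. The vector $y^*$ is missing, and $F_{y^*}\subset F$. Some point of $M$ has slack in $\ri F_{y^*}$ with respect to $y^*$, so the maximality of $t$ gives $d\notin F_{y^*}$. This contradicts the choice of $y$.

\medskip
\noindent{\it Step 2: the extreme rays of $F$ are isolated.}

Since $y\notin\U_M$, Step~1 gives $F\cap K=\{0\}$. Thus each extreme ray of $F$ is generated by some $a\in\E$. By Step~1, there are $z\in M$, $t>0$ and $\kappa\in K$ with $y-q(z)=ta+\kappa$. This slack lies in $F$, so $\kappa=0$. Choose $x\in z+L(z,a)$ with $\|x\|^2=\|z\|^2+t$. By \eqref{move}, $q(x)=y$ and $z\in B(x,a)$. In the notation of Lemma~\ref{cross}, we have $x\in N_a$. Hence $a$ is isolated and $\dim L(a)=c$.

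Moreover, $B(x,a)\subset Z_y$. By Lemma~\ref{cross}$(i)$, every hyperplane containing $M$ has points of $B(x,a)$ strictly on both sides. Therefore $M$ meets $\ri Z_y$, and (F) yields
\begin{equation}\label{allslack}
y-q(Z_y)\subset F .
\end{equation}

By the orthogonality in Lemma~\ref{iso}, $F$ has finitely many extreme generators $a_1,\ldots,a_p\in\E$. Let $W$ be the orthogonal complement of $L(a_1)+\cdots+L(a_p)$. Write $x=u_1+\cdots+u_p+w$ with $u_j\in L(a_j)$ and $w\in W$. By \eqref{move},
$$
q(x)=q(w)+\sum_{j=1}^p\|u_j\|^2a_j .
$$

\noindent{\it Step 3: $u_1\ne0$ on $N=\{x:q(x)=y\}$.}

The compact group $G$ of orthogonal transformations of the separate components $u_j$ preserves $N$. Its orbits in $N$ are the fibers of the map $x\mapsto(\|u_1\|^2,\ldots,\|u_p\|^2,w)$, whose image is
$$
T:=\Big\{(r,w)\in\R^p_+\times W:\ \sum_jr_ja_j=y-q(w)\Big\}.
$$
By \eqref{allslack}, the compact set $T$ projects onto the convex set $Z_y\cap W$, with convex fibers. Hence $T$ is connected. The set $GN_{a_1}$ is nonempty, $G$-invariant, and open and closed in $N$. It must therefore equal $N$. By Lemma~\ref{cross}$(i)$, $u_1\neq0$ on $N_{a_1}$. Thus $u_1\ne0$ on $N$, that is, $r_1>0$ on $T$.

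\medskip
\noindent{\it Step 4: conclusion.}

By ${\rm (R_2)}$, the cone $R(a_1)$ is strictly larger than the subspace $L(a_1)$. It therefore contains a unit vector $v$ orthogonal to $L(a_1)$. Since $v\in E(a_1)$, we have $v\in W$. Take $(r,w)\in T$ and write $q'(w)v=\tau a_1-d$ with $d\in D$. Then
$$
y-q(w+tv)=(r_1-\tau t-t^2)a_1+\sum_{j\ge2}r_ja_j+td .
$$
For small $t>0$ all terms on the right lie in $D$, so \eqref{allslack} gives $d\in F$. Write $d=\sum_jd_ja_j$ with $d_j\ge0$, and let $t$ be the positive root of $r_1+(d_1-\tau)t-t^2=0$. Then
$$
\big((0,r_2+td_2,\ldots,r_p+td_p),\ w+tv\big)\in T,
$$
contrary to Step~3.
\end{proof}

For the converse, we first show that the spaces $E(a)$ must be large.

\begin{proposition}\label{rigid}
Let $1\le c\le n-1$, and suppose that $\U_M$ is convex for every affine manifold $M$ of codimension $c$. If $\dim E(a)\le c$ for some $a\in\E$, then either $q$ has rank at most two, or $c=1$ and the $q_i$ have a common critical point.
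\end{proposition}

\begin{proof}
Let $\Omega$ be the open set of $\gamma>0$ such that $A(\gamma)$ is nonsingular and has between $1$ and $c$ negative eigenvalues. We first check that $\Omega\ne\emptyset$. Take a subspace $M$ of codimension $c$ with $M\cap E(a)=\{0\}$. By extremality, $a\notin D_M$. Separation gives $\gamma\ge0$ such that $A(\gamma)$ is positive semidefinite on $M$ but not on $\R^n$. Then $\gamma+\varepsilon\bar\gamma\in\Omega$ for small $\varepsilon>0$.

Fix $\gamma\in\Omega$, let $x_\gamma$ be the critical point of $\gamma^Tq$, and let $v\ne0$ satisfy $v^TA(\gamma)v=0$. The vectors $v$ obtained in this way, as $\gamma$ varies, form a nonempty open set. Indeed, for $\tilde v$ near $v$ we can use $\gamma-\|\tilde v\|^{-2}(\gamma^TQ(\tilde v))\bar\gamma$.

Put $H:=\{z:z^TA(\gamma)v=0\}$. The form induced by $A(\gamma)$ on $H/\R v$ is nondegenerate and has at least $n-c-1$ positive squares. Choose a positive definite subspace of dimension $n-c-1$, and let $M_0\subset H$ be its preimage. Let $z$ be $A(\gamma)$-orthogonal to $M_0$, and set $x:=x_\gamma+z$ and $M:=x+M_0$. Then $M$ has codimension $c$, and the minimizers of $\gamma^Tq$ on $M$ form the line $x+\R v$.

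By Lemma~\ref{basic}, $q(x)+Q(v)\in\U_M$. Since $\gamma>0$ and $\gamma^TQ(v)=0$, this vector equals $q(x+tv)$ for some $t$. Here $t\ne0$, because $Q(v)\neq0$. Consequently,
\begin{equation}\label{parallel}
q'(x_\gamma+z)v\in\R Q(v).
\end{equation}

\noindent{\it Case 1: $c\ge2$.}
The orthogonal complements of the admissible spaces $M_0/\R v$ form a nonempty open family of $(c-1)$-dimensional subspaces of $H/\R v$. Hence the admissible vectors $z$ span $H$, and \eqref{parallel} holds for all $z\in H$. Since $H$ is a hyperplane, the vectors $q'(x)v$, $x\in\R^n$, span a space of dimension at most two. Equivalently, the directional derivatives $\partial_vh$ of any three members of $\V$ are linearly dependent affine functions. This is a polynomial condition on $v$, so it holds for every $v$.

Apply it to $\|x\|^2$, to $\gamma^Tq$, and to any $h\in\V$ with quadratic part $x^TBx$. In a suitable orthonormal basis, $A(\gamma)={\rm diag}(\lambda_1,\ldots,\lambda_n)$, and the $\lambda_i$ are not all equal. The vectors $v$, $A(\gamma)v$, $Bv$ are dependent. Thus, for distinct $i,j,k$,
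$$
(\lambda_j-\lambda_i)v_iv_j(Bv)_k=0\qquad\text{whenever }v_k=0 .
$$
So the off-diagonal entries in row $k$ of $B$ vanish, unless all $\lambda_i$ with $i\ne k$ coincide. As $n\ge3$, this exception occurs for at most one $k$. By symmetry, $B$ is diagonal. Taking $v=(1,\ldots,1)^T$ now gives $B\in\spn\{I,A(\gamma)\}$.

After subtracting a combination of $\|x\|^2$ and $\gamma^Tq$, we may assume that $h$ is affine. If $v$ and $A(\gamma)v$ are independent, the dependence of the three derivatives forces $\partial_vh=0$. Hence $h$ is constant, and $q$ has rank two.

\medskip
\noindent{\it Case 2: $c=1$.}
Use \eqref{parallel} with $z=0$ and compute the factor by applying $\bar\gamma$. For $h\in\V$ with quadratic part $x^TBx$, we obtain
\begin{equation}\label{cubic}
\|v\|^2\,\nabla h(x_\gamma)^Tv=2\langle x_\gamma,v\rangle\, v^TBv\qquad\text{whenever } v^TA(\gamma)v=0 .
\end{equation}
These vectors $v$ span $\R^n$. It follows that every affine member of $\V$ is constant, so the rank of $q$ is $\dim\spn\{A_0,\ldots,A_m\}$. It also follows that $0$ is a common critical point if $x_\gamma=0$. We may therefore assume that $x_\gamma\ne0$ for all $\gamma\in\Omega$.

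Suppose first that $n=2$ and that the rank is three. Then every quadratic form is the quadratic part of a member of $\V$, unique up to a constant. By \eqref{cubic}, the member $h$ with quadratic part $(v_2x_1-v_1x_2)^2$ satisfies $\partial_vh=0$. This holds for an open set of $v$, hence for all $v$. So a member with quadratic part $\ell^2$, where $\ell$ is linear, has linear part proportional to $\ell$. After a translation, $x_1^2,x_2^2\in\V$. If $2x_1x_2+\ell\in\V$ with $\ell$ linear, then $\ell$ is proportional to both $x_1+x_2$ and $x_1-x_2$, so $\ell=0$. The functions thus have a common critical point.

Now let $n\ge3$. We use the standard fact that the indefinite form $v^TA(\gamma)v$ is irreducible and divides every polynomial vanishing on its real zeros. By \eqref{cubic}, there is a linear form $\mu$ with
$$
\|v\|^2\,\nabla h(x_\gamma)^Tv=\mu(v)\,v^TA(\gamma)v\qquad\text{for } v\in x_\gamma^\perp .
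$$
The form $\|v\|^2$ is irreducible over $\R$ on $x_\gamma^\perp$. Suppose that, for some $\gamma\in\Omega$, the form $v^TA(\gamma)v$ is not a multiple of it there. Then $\nabla h(x_\gamma)\in\R x_\gamma$. Subtracting a multiple of $\|x\|^2$ from $h$, we may assume that $\nabla h(x_\gamma)=0$. Then \eqref{cubic} gives $B\in\R A(\gamma)$, and the rank is two.

It remains to consider the case where, for each $\gamma\in\Omega$, there is $\kappa$ with $v^TA(\gamma)v=\kappa\|v\|^2$ on $x_\gamma^\perp$. Here $\kappa>0$, since $A(\gamma)$ has only one nonpositive eigenvalue. For small $t$, the critical point belonging to $\gamma+t\bar\gamma$ is
$$
x_t=(A(\gamma)+tI)^{-1}A(\gamma)x_\gamma .
$$
The form $v^TA(\gamma)v$ is also a multiple of $\|v\|^2$ on $x_t^\perp$. The factor is again $\kappa$, because $x_t^\perp\cap x_\gamma^\perp\ne\{0\}$. The nonzero form $v^T(A(\gamma)-\kappa I)v$ vanishes on at most two hyperplanes, so by continuity $x_t\in\R x_\gamma$. Hence $x_\gamma$ is an eigenvector of $A(\gamma)$, and $A(\gamma)=\kappa I-ee^T$ for some $e\ne0$.

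Thus the largest eigenvalue of $A(\gamma)$ has multiplicity $n-1$ for every $\gamma\in\Omega$. Applying this to the midpoint of two nearby points of $\Omega$ shows that their vectors $e$ are parallel. All $A_i$ then lie in $\spn\{I,ee^T\}$, and the rank is at most two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}$(b)$]
By Proposition~\ref{rigid}, $\dim E(a)\ge c+1$ for all $a\in\E$. Hence $D_M=D$ whenever $M$ has codimension $c$. Lemma~\ref{basic} now gives, for all $x$ and all $a\in\E$:
\begin{equation}\label{meets}
\text{every affine manifold of codimension $c$ through $x$ meets }[q\le q(x)+a].
\end{equation}

Suppose that $\dim L(x,a)<c$. Choose $M'\ni x$ of codimension $c-1$ with $M_0'\cap L(x,a)=\{0\}$. By \eqref{meets}, each hyperplane of $M'$ through $x$ meets the compact set $M'\cap[q\le q(x)+a]$. So $x$ belongs to the convex hull of this set, contrary to Lemma~\ref{hull}$(a)$. This proves ${\rm (R_1)}$.

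Suppose that $a$ is isolated and $\dim R(a)\le c$. Then $R(a)=L(a)$, and this space has dimension $c$. The image of $q'(x)E(a)$ in $\R^{m+1}/\R a$ is independent of $x$ and meets the closed pointed cone $\bar D$ only at zero. Hence some $\gamma$ annihilates $a$ and all $q'(x)E(a)$, and is positive on $D\setminus\R_+a$. In particular, $\gamma>0$. The function $\gamma^Tq$ is convex and constant along $E(a)$, and its Hessian has kernel $E(a)$. Its minimizers therefore form a set $\bar x+E(a)$.

If $q(z)\le q(\bar x)+a$, then applying $\gamma$ gives $z\in\bar x+E(a)$ and $q(z)=q(\bar x)+a$. Thus $z-\bar x\in L(a)\setminus\{0\}$. The manifold $\bar x+L(a)^\perp$ violates \eqref{meets}. This proves ${\rm (R_2)}$.
\end{proof}

\begin{corollary}\label{all}
Let $n\ge3$, and let $q$ be a definite system of rank at least three. Then $\U_M$ is convex for every affine manifold $M$ if and only if all $q_i$ are convex.
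\end{corollary}

\begin{proof}
Sufficiency is clear. For necessity, take $c=n-1$ and suppose that $a\in\E$. Proposition~\ref{rigid} gives $E(a)=\R^n$, so $q$ is affine modulo $\R a$. By ${\rm (R_1)}$, the linear part of this affine map has rank at most one. Then $q$ has rank at most two, a contradiction. Hence $\E=\emptyset$.
\end{proof}

\begin{example}
Consider the trust-region system
$$
q_0=x^TAx+b_0^Tx,\qquad q_1=\|x-x_0\|^2-\alpha,\qquad q_i=b_i^Tx+\beta_i\quad(i=2,\ldots,m),
$$
where the least eigenvalue $\bar\lambda$ of $A$ is negative. The set $\E$ consists of one point $a$, a positive multiple of $(\bar\lambda,1,0,\ldots,0)$. In the original coordinates,
$$
R(a)=\{v:Av=\bar\lambda v,\ (b_0+2\bar\lambda x_0)^Tv\le0,\ b_i^Tv\le0,\ i=2,\ldots,m\},
$$
and $L(a)$ is its lineality space. Assumption ${\rm (H_3)}$ of \cite{HHNTT} says that this cone is nonzero. Conditions ${\rm (R_1)}$ and ${\rm (R_2)}$ say that it contains a closed half of a subspace of dimension $c+1$.
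\end{example}

In the next example $D$ is not polyhedral.

\begin{example}
Let $2\le k\le r$ and $X\in\R^{r\times k}$, and let $q(X)$ consist of the entries of $X^TX$ and of $-X^TX$. The points of $\E$ are the normalized vectors $a=(\xi\xi^T,-\xi\xi^T)$ with $\xi\in\R^k\setminus\{0\}$, and none of them is isolated. We have
$$
L(X,a)=\{u\xi^T:u\in\R^r,\ X^Tu\in\R\xi\}.
$$
The least dimension of these spaces is $r-k+1$. By Theorem~\ref{main}, for $1\le c<rk$, the set $\{X^TX:X\in M\}$ is convex for every $M$ of codimension $c$ exactly when $c\le r-k+1$.

Take $y=(I,-I)$. By part $(a)$, every manifold of codimension at most $r-k+1$ that meets $Z_y$ also meets the Stiefel manifold $\{X:X^TX=I\}$. Thus every linear image of the Stiefel manifold in $\R^{r-k+1}$ is convex. This fails for $k=1$, where $\E$ is a single point. For related results, see \cite{SX} on linear programs over the Stiefel manifold and \cite{RSW} on planar images of the rotation group.
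\end{example}

\section{Hidden convexity of a system of quadratic forms on hyperplanes}

We turn to the case left out of Theorem~\ref{main}$(b)$. By \eqref{norm}, a common critical point must be the origin, so we may assume that $q=Q$. Let
$$
\E_1:=\{a\in\E:\dim E(a)=1\}.
$$

\begin{theorem}\label{hom}
Let $q=Q$ be a definite system of quadratic forms on $\R^n$, $n\ge2$. Then $\U_M$ is convex for every affine hyperplane $M$ if and only if the following conditions hold:
\begin{description}
\item[$(i)$] $Q$ satisfies ${\rm (R_1)}$ with $c=1$;
\item[$(ii)$] for each $a\in\E_1$, the restriction of $Q$ to $E(a)^\perp$, regarded as a system on that space, satisfies ${\rm (R_1)}$ with $c=1$;
\item[$(iii)$] for distinct $a,a'\in\E_1$, we have $\spn\{a,a'\}\cap D_W\ne\{0\}$, where $W=(E(a)+E(a'))^\perp$.
\end{description}
\end{theorem}

We first prove a connectedness lemma, in the spirit of the connectedness of the one-skeleton of a convex body \cite{LR}.

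\begin{lemma}\label{conn}
Assume ${\rm (R_1)}$ with $c=1$. Let $\sigma:[q\le y]\to\{-1,1\}$ be continuous and constant on each sphere $\Sigma(x,a)$ with $x\in[q\le y]$ and $a\in\E$. Then $\sigma$ is constant.
\end{lemma}

\begin{proof}
For $s\in\R^{m+1}$, write $s^2=(s_i^2)_i$, and put
$$
\hat Z:=\{(x,s):y-q(x)-s^2\in D\},\qquad \hat N:=\{(x,s):q(x)+s^2=y\}.
$$
The set $\hat Z$ is compact and convex. The points of $\hat N$ are extreme in $\hat Z$, since they maximize the strictly convex function $\|x\|^2+\bar\gamma^Ts^2$ on it. As in Lemma~\ref{hull}$(b)$, any other point can be moved both ways within $\hat Z$, along some $L(x,a)$ or some coordinate $s_i$. Thus $\hat N$ is the set of extreme points, and every edge has one of these directions. Regarded as a function on $\hat N$, $\sigma$ therefore takes equal values at the two ends of each edge.

Suppose that $\sigma$ is not constant. Take a face $\Phi$ of least dimension that meets both compact sets $\hat N_\pm:=\{\sigma=\pm1\}$. Then $\dim\Phi\ge2$. Neither of the sets $\Phi\cap\hat N_\pm$ lies in the convex hull of the other. So the difference of their support functions takes both signs on the unit sphere of the direction space of $\Phi$. This sphere is connected, so the difference has a zero. That direction exposes a smaller face meeting both sets, a contradiction.
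\end{proof}

\begin{proof}[Proof of Theorem~\ref{hom}]
We begin with two observations. The sum $\sum_jQ(x^j)$ is unchanged when the vectors $x^j$ are recombined by an orthogonal matrix, a device familiar from \cite{SZ}. Hence, for a nonzero linear form $\ell$ and $M=\{x:\ell(x)=t\}$,
\begin{equation}\label{mix}
Q(M)+D_M=\Big\{\sum_jQ(x^j):\ \sum_j\ell(x^j)^2=t^2\Big\}+K .
\end{equation}
Next, suppose that $(i)$ holds and that $E(a)=\R e$ with $\|e\|=1$. By \eqref{move},
\begin{equation}\label{split}
Q(\xi e+z)=\xi^2a+Q(z)\qquad\text{for }z\perp e .
\end{equation}
By extremality, $e$ is then orthogonal to $E(a')$ for every other $a'\in\E$.

\medskip
\noindent{\it Necessity of $(i)$.}
Let $x\in Z_y$ and $\ell\ne0$. Write $y\in\sum_jQ(x^j)+K$ with $x^1=x$. By \eqref{mix} and Lemma~\ref{basic}, the set $[q\le y]$ contains a point at which $\ell$ equals $(\sum_j\ell(x^j)^2)^{1/2}\ge\ell(x)$. Hence $Z_y=\conv[q\le y]$, and Lemma~\ref{hull}$(b)$ applies.

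\medskip
\noindent{\it Necessity of $(ii)$.}
Let $W:=E(a)^\perp$ and use the coordinates $(\xi,z)$ of \eqref{split}. Then $D=D_W+\R_+a$ and $\R a\cap D_W=\{0\}$. Let $a'\notin K$ be an extreme point of the base of $D_W$, and let $w\in W$. We must show that $L(w,a')\ne\{0\}$ for the restricted system.

Exposed points are dense among extreme points \cite[Theorem~18.6]{Rock}. By \eqref{closed}, we may therefore assume that some $\gamma$ vanishes at $a'$ and is positive on $D_W\setminus\R_+a'$. If $\gamma^Ta=0$, then $\cone\{a,a'\}$ is a face of $D$. In that case $a'\in\E$ and $E(a')\subset W$, so $(i)$ gives the claim.

Suppose now that $\gamma^Ta\ne0$ and $L(w,a')=\{0\}$. The set
$$
C:=\{(\theta,z)\in\R\times W:\theta a+Q(z)\le Q(w)+a'\}
$$
is compact, since $\R a\cap D_W=\{0\}$. We claim that $(0,w)\notin\conv C$. Otherwise $(0,w)$ is a convex combination, with positive weights, of points $(\theta_j,w+v_j)$ satisfying
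$$
\theta_ja+2Q(w,v_j)+Q(v_j)+\kappa_j=a',\qquad\kappa_j\in K .
$$
Averaging gives $Q(v_j)\in\R_+a'$ and $\kappa_j=0$. The form $\gamma^TQ$ is positive semidefinite on $W$ and vanishes at $v_j$, so applying $\gamma$ gives $\theta_j=0$. Then $v_j\in L(w,a')=\{0\}$ and $a'=0$, which is absurd.

There are thus $\alpha\ne0$ and a linear form $\ell_1$ such that $\alpha\theta+\ell_1(z-w)>0$ on $C$. For $r>0$, put
$$
y:=r^2a+Q(w)+a',\qquad M:=\{(\xi,z):2r\alpha(\xi-r)+\ell_1(z-w)=0\}.
$$
If $(\xi,z)\in[q\le y]$, then $(\theta,z)\in C$ for $\theta=\xi^2-r^2$. For $\xi\ge0$ we have $2r(\xi-r)=\theta+O(r^{-2})$, and for $\xi<0$ we have $|2r(\xi-r)|\ge2r^2$. Hence $y\notin\U_M$ for large $r$.

On the other hand, choose $v\in W$ with $Q(v)=a'$, and let $x^1=(r\cos\phi,w)$ and $x^2=(r\sin\phi,v)$. Then $Q(x^1)+Q(x^2)=y$. Put $\ell(\xi,z):=2r\alpha\xi+\ell_1(z)$ and $s:=(\ell_1(w)^2+\ell_1(v)^2)^{1/2}$. For large $r$, as $\phi$ varies, the number $(\ell(x^1)^2+\ell(x^2)^2)^{1/2}$ fills the interval with endpoints $2r^2|\alpha|\pm s$. This interval contains $|2r^2\alpha+\ell_1(w)|$, the absolute value of $\ell$ on $M$. By \eqref{mix} and Lemma~\ref{basic}, $y\in\U_M$, a contradiction.

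\medskip
\noindent{\it Necessity of $(iii)$.}
Let $\xi,\xi'$ be the coordinates along $E(a)$ and $E(a')$, and let $M=\{\xi+\xi'=1\}$. Then $a,a'\in\U_M$. If $(iii)$ fails, the inclusion $\frac12(a+a')\in\U_M$ forces $\xi^2=\xi'^2=\frac12$, which is impossible on $M$.

\medskip
\noindent{\it Sufficiency.}
Let $M=\{\ell=t\}$, and suppose that $y\in(Q(M)+D_M)\setminus\U_M$. The function $\pi:=\ell-t$ has no zero on $[q\le y]$. It takes both signs there, because $M$ meets $Z_y=\conv[q\le y]$. Write $\E_1=\{a_1,\ldots,a_p\}$. By \eqref{split}, there are orthogonal coordinates in which
$$
Q(\xi_1,\ldots,\xi_p,w)=\sum_j\xi_j^2a_j+Q(w).
$$

Suppose that $\pi$ changes sign on a sphere $\Sigma(x,a)$ with $x\in[q\le y]$. Lemma~\ref{cross}, applied to the level set of $q$ through $x$, shows that $a$ is isolated and $\dim L(a)=1$. For forms, Lemma~\ref{iso} gives $L(a)=E(a)$, so $a\in\E_1$. For $a\notin\E_1$, the coordinates $\xi_j$ are constant on $\Sigma(x,a)$, and $L(x,a)$ depends only on $w$. Therefore, for each $\epsilon\in\{-1,1\}^p$, the sign of
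$$
\pi(\epsilon_1|\xi_1|,\ldots,\epsilon_p|\xi_p|,w)
$$
satisfies the assumptions of Lemma~\ref{conn}. It has a constant value $\sigma(\epsilon)$ on $[q\le y]$. If $\xi_j$ has a zero on $[q\le y]$, then $\sigma(\epsilon)$ does not depend on $\epsilon_j$.

At most one coordinate $\xi_j$ has no such zero. To see this, take $i\ne j$. By $(iii)$, there is a vector $\rho_ia_i+\rho_ja_j\in D_W$ with $\rho_i+\rho_j>0$, where $W=(E(a_i)+E(a_j))^\perp$. Starting from any point of $[q\le y]$, we get
$$
y\in(\xi_i^2-\tau\rho_i)a_i+(\xi_j^2-\tau\rho_j)a_j+D_W\qquad(\tau\ge0).
$$
Take the first $\tau$ at which a coefficient vanishes, say that of $a_i$. Then $y\in D_{E(a_i)^\perp}$. By $(ii)$ and Lemma~\ref{hull}$(b)$, the set $[q\le y]$ contains a point with $\xi_i=0$.

Since $\sigma$ is not constant, it depends on exactly one coordinate. Use \eqref{split} for the corresponding $a\in\E_1$, oriented so that $\pi$ and $\xi$ have the same sign on $[q\le y]$. Write $\ell=\alpha\xi+\ell_1(z)$. The set $[q\le y]$ is invariant under $\xi\mapsto-\xi$ and under $z\mapsto-z$. Hence
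\begin{equation}\label{gap}
\alpha|\xi|>|t|+|\ell_1(z)|\qquad\text{on }[q\le y].
\end{equation}

Represent $y$ as in \eqref{mix}, with $x^j=(\xi^j,z^j)$, and put
$$
r:=\Big(\sum_j(\xi^j)^2\Big)^{1/2},\qquad s:=\Big(\sum_j\ell_1(z^j)^2\Big)^{1/2}.
$$
The triangle inequality gives $\alpha r\le|t|+s$. Recombining the $z^j$, we find $z$ with $\ell_1(z)=s$ and $y-r^2a-Q(z)\in D_{E(a)^\perp}$. By $(ii)$ and Lemma~\ref{hull}$(b)$, there is $z'\in E(a)^\perp$ with $Q(z')\le y-r^2a$ and $\ell_1(z')\ge s$. The point $(r,z')$ contradicts \eqref{gap}.
\end{proof}

\begin{example}
The system $(x_2^2-x_1^2,\ x_1^2+x_2^2+x_3^2,\ x_3^2)$ on $\R^3$ has rank three. The only point of $\E$ is a positive multiple $a$ of $(-1,1,0)$, and $E(a)=L(a)=R(a)$ is the first axis. All three forms are convex on $\{x_1=0\}$. By Theorem~\ref{hom}, $\U_M$ is convex for every plane $M$, although ${\rm (R_2)}$ fails for $c=1$. So the assumption on critical points in Theorem~\ref{main}$(b)$ cannot be dropped.
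\end{example}

\section{Convex hulls, global optimality and strong duality}

Call $v\ne0$ a {\it common generalized eigenvector} if $A_0v,\ldots,A_mv$ span a line. When there is no such vector, the exceptional cases disappear.

\begin{corollary}\label{irr}
Let $q$ be a definite system without a common generalized eigenvector, and let $1\le c\le n-1$. Then $\U_M$ is convex for every affine manifold of codimension $c$ if and only if ${\rm (R_1)}$ holds. In particular, the following statements are equivalent:
\begin{description}
\item[$(i)$] $\U_M$ is convex for every affine hyperplane $M$;
\item[$(ii)$] $Z_y=\conv[q\le y]$ for every $y\in\R^{m+1}$.
\end{description}
\end{corollary}

\begin{proof}
By Lemma~\ref{iso}, $\E$ has no isolated point. The rank is at least three, since otherwise the $A_i$ would lie in the span of $I$ and one symmetric matrix. The assertions now follow from Theorems~\ref{main} and~\ref{hom} and Lemma~\ref{hull}$(b)$.
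\end{proof}

\begin{remark}
In \cite{BDS}, a tuple $\hat Q$ of quadratic forms has {\it hidden hyperplane convexity} if the image of every linear hyperplane is convex. Suppose that the span of the forms, on $\R\times\R^n$ with $n\ge2$, contains a positive definite form and the square $x_0^2$. Put $p:=\hat Q(1,\cdot)$.

A linear hyperplane other than $\{x_0=0\}$ corresponds to an affine hyperplane $M\subset\R^n$. Its image is the closure of $\R_+p(M)$, and $p(M)$ is the section $x_0^2=1$ of that image. The normalized image of $\{x_0=0\}$ is a Hausdorff limit of the other normalized images. So $\hat Q$ has hidden hyperplane convexity exactly when all $p(M)$ are convex, that is, when the definite system $(p,-p)$ has hidden convexity on all affine hyperplanes. Our theorems therefore characterize hidden hyperplane convexity for such spans of dimension at least four.
\end{remark}

Finally, consider the problem
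\begin{equation}\tag{$QP$}
\inf\{q_0(x):q_i(x)\le0,\ i=1,\ldots,m,\ Gx=h\}.
\end{equation}

\begin{proposition}
Suppose that $q$ is definite, that ${\rm (R_1)}$ and ${\rm (R_2)}$ hold, and that ${\rm rank}\,G\le c$. Suppose also that some solution of $Gx=h$ satisfies $q_i(x)<0$ for $i=1,\ldots,m$. Then $(QP)$ has a solution. A feasible point $\bar x$ is a global minimizer if and only if there are $\gamma\ge0$ with $\gamma_0=1$ and a vector $\mu$ such that
$$
q'(\bar x)^T\gamma+G^T\mu=0,\qquad \gamma_iq_i(\bar x)=0\quad(i=1,\ldots,m),\qquad A(\gamma)\succeq0\ \text{ on }\R^n .
$$
In particular, strong duality holds when all constraints, including $Gx=h$, are dualized.
\end{proposition}

\begin{proof}
A solution exists because the sets $[q\le y]$ are compact. Let $\bar x$ be one, and put $M:=\{x:Gx=h\}$. By Theorem~\ref{main}$(a)$, the set $\U_M=q(M)+D$ is convex. It is disjoint from $(q_0(\bar x),0,\ldots,0)-{\rm int}\,K$. Separation gives $\gamma\ne0$ with $\gamma^Tu\ge\gamma_0q_0(\bar x)$ for all $u\in\U_M$.

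This vector is nonnegative on $D$, so $\gamma\ge0$ and $A(\gamma)\succeq0$. Slater's condition lets us take $\gamma_0=1$. Evaluating at $\bar x$ gives complementarity and shows that $\bar x$ minimizes $\gamma^Tq$ on $M$, which provides $\mu$.

Conversely, the displayed conditions say that $\bar x$ minimizes the convex function $\gamma^Tq(x)+\mu^T(Gx-h)$ on $\R^n$, with value $q_0(\bar x)$. Global optimality and strong duality follow.
\end{proof}

\section{Conclusions}

For definite systems of rank at least three, Theorems~\ref{main} and~\ref{hom} characterize hidden convexity on all affine manifolds of any fixed codimension between $1$ and $n-1$. Dimension and recession conditions were introduced in \cite{JL,HHNTT} as sufficient conditions for special systems. Once they are imposed at every extreme ray of $D$ outside the orthant, they apply to all definite systems. Apart from rank at most two and forms on hyperplanes, they are also necessary for hidden convexity to survive arbitrary linear equations. We do not characterize convexity of the single set $\U_{\R^n}$, for which our conditions are only sufficient, and we do not treat systems that are not definite.

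\end{document}
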